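# UNIVERSAL SAMPLING OF POLYNOMIAL–PHASE MIXTURES AT ANY RATE ABOVE THEIR TOTAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling theorems for the Special Affine Fourier Transform (SAFT) remove a chirp and then apply Fourier theory. This step is unavailable for a sum of signals that are bandlimited in different SAFT domains. We determine the critical sampling rate for such sums and, more generally, for finite sums of signals with compact spectra modulated by real polynomial phases of any degree. It is the sum of the bandwidths. For every D > 0 we construct one explicit set of density D, with only two gap lengths, that stably separates and recovers the components of every such mixture of total bandwidth below D. The set does not depend on the number of components, their phases or their spectra, although the stability constant does. No separated set of lower density below the total bandwidth is stable. When phases and spectra are unknown, the same samples determine the signal among all mixtures of total bandwidth below D/2, and the factor two is sharp. Finally, uniform sampling at a rate above the total bandwidth is stable when each component has a single band and the top–degree phase coefficients, in units of the sampling step, have irrational differences.

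**Index Terms**— Chirps, finite–rate–of–innovation (FRI), Landau rate, polynomial phase, special affine Fourier Transform, universal sampling.

## 1. INTRODUCTION

Shannon's theorem ties the sampling rate of a signal to its bandwidth, and Landau [1] showed that the measure of the spectrum is a lower bound for any stable sampling rate. Bhandari and Eldar [2, 3] developed Shannon and FRI sampling in the SAFT domain, motivated by the polynomial–phase signals of radar, sonar and optics. In [2], the whole signal is tied to one known SAFT parameter matrix, and the analysis of polynomial–phase systems is named as a further direction. A receiver that hears several chirped sources, however, sees one domain per source. This raises two questions.

**Q. 1** At what rate can we sample a sum of signals that are bandlimited in different domains?

**Q. 2** Can one sampling set serve all such sums?

Both are well understood within a single domain. Xia [4] proved a sampling theorem for the fractional Fourier Transform, and multiband signals in one fractional domain are treated in [5]. In the Fourier domain, Olevskii and Ulanovskii [6] constructed *universal* sets, which stably sample every compact spectrum of measure below their density. Matei and Meyer [7] showed that simple quasicrystals have this property; see also [8]. Mishali and Eldar [9] identified twice the Landau rate as the rate for unknown spectra.

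Less is known when there are several phases. No demodulation removes them all, and the instantaneous frequencies drift apart without bound and may cross. Time–frequency methods such as [10] assume well separated components. Carlen and Vilela Mendes [11] use random samples to reconstruct functions that can be approximated by linear chirps. Li and Chi [12] separate line spectra that carry random modulations. We know of no earlier theorem that reaches the sum of the bandwidths for general mixtures with positive bandwidth.

In this paper, we answer both questions for finitely many real polynomial phases and compact spectra. Table 1 lists the results.

**Table 1:** Results for mixtures of total bandwidth B

| Setting | Samples | Conclusion |
|---|---|---|
| Known phases and spectra | Any separated set | Stability requires lower density ≥ B (Proposition 1) |
| Known phases and spectra | One fixed set of density D | Stable if D > B (Theorem 1) |
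| Unknown phases and spectra | The same set | Unique if D > 2B (Corollary 1) |
| Known single bands, irrationality condition on the phases | Uniform, step Δ | Stable if 1/Δ > B (Theorem 2) |

The proof resembles the annihilating filter method. Instability produces many signals with vanishing samples. A determinant built from them has bandwidth only slightly above B, and so cannot vanish at most of the sampling instants beyond that rate.

Several tools are borrowed. Weak limits of sampling sets are due to Beurling [13], and the passage from L^∞ to L² follows [14]. Our set adapts the rank–one constructions of Chacon and Katok [15]. Its independence from polynomial phases is an instance of Furstenberg's disjointness [16].

## 2. MIXTURES OF SAFT–BANDLIMITED SIGNALS

Write $e(x)=\exp(\jmath 2\pi x)$. The spectrum $\operatorname{spec} g$ is the support of $\widehat g(\xi)=\int g(t)e(-\xi t)\,dt$, taken as a distribution. For compact $S\subset\mathbb R$, let $\mathcal B(S)$ be the space of bounded continuous functions with spectrum in $S$, and let $PW(S)=\mathcal B(S)\cap L^2$. Put $S^\varepsilon=S+[-\varepsilon,\varepsilon]$.

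For real parameters with $b\ne0$, the SAFT of $f$ at frequency $v$ is a factor of constant modulus times
$$\int f(t)\,e^{\jmath(at^2+2pt)/2b}\,e^{-\jmath vt/b}\,dt$$
(see [2]). Thus $f$ is SAFT–bandlimited exactly when $f=e(P)g$, with $P(t)=-(at^2+2pt)/(4\pi b)$ and $g$ bandlimited. We allow several terms and any degree.

**Definition 1 (Mixture)** *A model consists of real polynomials $P_1,\dots,P_K$ with $\deg(P_k-P_l)\ge2$ for $k\neq l$, and nonempty compact sets $S_1,\dots,S_K$. Its total bandwidth is $B=\sum_k|S_k|$. Its mixtures are the signals*
$$f(t)=\sum\nolimits_{k=1}^K e(P_k(t))\,g_k(t),\qquad g_k\in\mathcal B(S_k).\tag{1}$$

The degree condition loses no signals. Terms whose phases differ by an affine function can be merged without increasing $B$.

We write $g=(g_1,\dots,g_K)$, $|g(t)|=\max_k|g_k(t)|$ and $\|g\|_\infty=\sup_t|g(t)|$. A set is *separated* if its gaps are bounded below. Its upper and lower uniform densities $D^\pm$ are the limits, as $R\to\infty$, of the largest and smallest number of its points in an interval of length $R$, divided by $R$.

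**Definition 2 (Stability)** *A separated set $\Lambda$ is stable for a model if there is a constant $C$ such that*
$$\|g\|_\infty\le C\sup\nolimits_{\lambda\in\Lambda}|f(\lambda)|\qquad\text{for all } g_k\in\mathcal B(S_k),\tag{2}$$
$$\sum\nolimits_k\|g_k\|_2^2\le C\sum\nolimits_{\lambda\in\Lambda}|f(\lambda)|^2\qquad\text{for all } g_k\in PW(S_k).\tag{3}$$

The reverse inequalities hold for every separated set. Hence (3) is a frame inequality, and the dual frame recovers each $g_k$ linearly from the samples of the sum.

### 2.1. Bandlimited Functions

We use five classical facts. Here $I$ is a compact interval, and $\operatorname{top} g=\max\operatorname{spec} g$, with $\operatorname{top}0=-\infty$.

▷ **F1** (Bernstein [17]). Every $g\in\mathcal B([-W,W])$ is entire and satisfies $\|g'\|_\infty\le2\pi W\|g\|_\infty$. A bounded sequence in $\mathcal B(S)$ has a subsequence that converges locally uniformly to an element of $\mathcal B(S)$.

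▷ **F2** (Cartwright–Levinson [17]). A nonzero $g\in\mathcal B(I)$ has at most $2R|I|+o(R)$ zeros in $[-R,R]$.

▷ **F3** (Titchmarsh–Lions [18, Thm. 4.3.3]). For bounded bandlimited functions, $\operatorname{spec}(g_1g_2)\subset\operatorname{spec}g_1+\operatorname{spec}g_2$ and $\operatorname{top}(g_1g_2)=\operatorname{top}g_1+\operatorname{top}g_2$.

▷ **F4** (Beurling–Kahane [13, 14]). If $Z$ is separated and $D^+(Z)<|I|$, some nonzero function in $PW(I)$ vanishes on $Z$. Indeed, $Z$ with one point added is a set of interpolation.

▷ **F5** (Landau [1]). Fix $\varepsilon>0$ and a compact set $S$. For intervals $J$ with $|J|\to\infty$, the space $PW(S)$ has a subspace of dimension $(|S|-o(1))|J|$ on which $\int_{\mathbb R\setminus J}|g|^2\le\varepsilon\|g\|_2^2$.

### 2.2. The Minimal Rate

Landau's argument applies to mixtures with little change.

**Proposition 1** *If a separated set $\Lambda$ satisfies (3), then $D^-(\Lambda)\ge B$.*

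*Proof.* Take a Schwartz function $\kappa$ with $\widehat\kappa=1$ on every $S_k$. Then
$$|g_k(\lambda)|^2\le\|\kappa\|_1\int|\kappa(\lambda-t)|\,|g_k(t)|^2dt .$$
The sum $\sum_\lambda|\kappa(\lambda-t)|$ is bounded in $t$. Given $\varepsilon>0$, choose $R$ so that its terms with $|\lambda-t|>R$ total at most $\varepsilon$ for every $t$.

Suppose $D^-(\Lambda)<B$. Then, for some $\delta>0$, there are arbitrarily long intervals $J$ such that $J^R$ contains fewer than $(B-\delta)|J|$ points of $\Lambda$. By F5 and a dimension count, there is $g\ne0$ that has at most a fraction $\varepsilon$ of its energy outside $J$ and whose mixture vanishes on $\Lambda\cap J^R$. For this $g$ we get $\sum_\lambda|f(\lambda)|^2\le C'\varepsilon\sum_k\|g_k\|_2^2$, with $C'$ independent of $\varepsilon$. This contradicts (3). ∎

## 3. SAMPLING MIXTURES ABOVE THEIR TOTAL BANDWIDTH

We first construct the sampling set. We then show that instability produces many exact null signals, and that a mixture cannot have too many zeros. The main theorem combines these three steps.

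### 3.1. A Sampling Set with Two Gaps

Fix $\ell_0,\ell_1>0$ with irrational ratio. The ratio may be arbitrarily close to one. Define words in the letters $\mathtt0,\mathtt1$ by $W_0=\mathtt0$ and, with $r=r_m=m+2$,

**Universal Sampling Pattern**
$$\boxed{V_m=(W_m\mathtt0)^{r}\,(W_m\mathtt1)^{r}\,(W_m)^{r},\qquad W_{m+1}=(V_m)^{r}.}\tag{4}$$

The word $W_{m+1}$ begins and ends with $W_m$. So there is a sequence $(w_n)_{n\in\mathbb Z}$ such that every $W_m$ is a prefix of $w_0w_1\cdots$ and a suffix of $\cdots w_{-2}w_{-1}$. Define $\Lambda_*=\{\lambda_n\}$ by
$$\lambda_0=0,\qquad \lambda_{n+1}-\lambda_n=\ell_{w_n}.$$
Call a sequence $\phi_n$ *local* if it is a fixed function of $(w_{n-s},\dots,w_{n+s})$ for some $s$.

**Lemma 1** *The set $\Lambda_*$ has the following properties.*

*(a) $D^+(\Lambda_*)=D^-(\Lambda_*)$. Scaling $\ell_0,\ell_1$ gives this density any prescribed value $D>0$.*

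*(b) For every $\delta>0$ there are $h,h'\in\mathbb Z\ell_0+\mathbb Z\ell_1$ with irrational ratio such that $D^+(\Lambda_*\triangle(\Lambda_*+u))<\delta$ for $u=h,h'$.*

*(c) For every local $\phi$ and every nonconstant real polynomial $Q$,*
$$\lim_{N\to\infty}\ \sup_{p\in\mathbb Z}\Big|\frac1N\sum\nolimits_{n=p}^{p+N-1}\phi_n\,e(Q(\lambda_n))\Big|=0.\tag{5}$$

*Proof.* Let $W_m$ have $N_m$ letters and duration $\tau_m$. By induction on (4), for each $m$ the sequence $w$ consists of copies of $W_m$, with at most one letter between consecutive copies.

(a) This decomposition puts both densities within $O(1/N_m)$ of $N_m/\tau_m$, for every $m$.

(b) Let $h_m$ be the duration of $V_m$. Suppose $w_n$ lies in a copy of $W_{m+1}$, outside its first and last $V_m$. Then $\lambda_n\pm h_m\in\Lambda_*$. Hence $D^+(\Lambda_*\triangle(\Lambda_*+h_m))=O(1/r_m)$. Also,
$$h_{m+1}=r_{m+1}(3r_mh_m+\ell_0+\ell_1).$$
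If $h_{m+1}/h_m$ were rational, then $h_m$ would be a rational multiple of $\ell_0+\ell_1$. The word $V_m$ would then contain equally many $\mathtt0$s and $\mathtt1$s. By induction it contains more $\mathtt0$s. So we may take $h=h_m$ and $h'=h_{m+1}$ with $m$ large.

(c) First let $Q(t)=\xi t$ with $\xi\ne0$. Put $\Sigma_m=\sum_{s\le n<N_m-s}\phi_ne(\xi\lambda_n)$. The corresponding sum over a copy of $W_m$ that starts at time $x$ is $e(\xi x)\Sigma_m$. The three runs in $V_m$ therefore give geometric sums of $r$ terms, with ratios
$$e(\xi(\tau_m+\ell_0)),\qquad e(\xi(\tau_m+\ell_1)),\qquad e(\xi\tau_m).$$
Since $\ell_0/\ell_1$ is irrational, $e(\xi\ell_0)$ and $e(\xi\ell_1)$ are not both 1. So one of the three ratios is at distance at least $c(\xi)>0$ from 1, and its geometric sum is bounded independently of $m$. At most $2s+1$ indices per copy have been omitted, and $N_{m+1}\ge3r^2N_m$. Thus
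$$\frac{|\Sigma_{m+1}|}{N_{m+1}}\le\Big(\frac23+O\Big(\frac1{r_m}\Big)\Big)\frac{|\Sigma_m|}{N_m}+O\Big(\frac1{N_m}\Big),$$
and $|\Sigma_m|/N_m\to0$. Cutting a window into copies of $W_m$ bounds the average in (5) by $|\Sigma_m|/N_m+O(1/N_m)+O(N_m/N)$, uniformly in $p$. This settles degree one.

For higher degree, van der Corput's inequality [19] reduces (5) to the same statement for
$$\phi_{n+k}\overline{\phi_n}\;e\big(Q(\lambda_{n+k})-Q(\lambda_n)\big),\qquad k\ge1\text{ fixed}.$$
Split this sequence according to the value $x=\lambda_{n+k}-\lambda_n$, which is local, positive and takes finitely many values. Each polynomial $Q(t+x)-Q(t)$ has degree $\deg Q-1$, so induction applies. ∎

### 3.2. From Instability to Null Vectors

In this subsection, $\Lambda=\{\lambda_n\}$ is any increasing two–sided sequence with $\lambda_0=0$ and finitely many gap lengths. Fix a model. Let $L$ be the additive group generated by the gaps. Let $\mathcal P$ be the countable additive group generated by the polynomials $P_k(\cdot+x)$, $x\in L$.

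To describe the samples and phases as seen from a distant instant, let $X$ be the set of pairs $\omega=(\Gamma,\rho)$ where:

▷ $\Gamma=\{\gamma_n\}$ is an increasing two–sided sequence with $\gamma_0=0$ and gaps among those of $\Lambda$;

▷ $\rho$ is a homomorphism from $\mathcal P$ to the unit circle.

With pointwise convergence of the gaps and of $\rho$, the space $X$ is compact and metrizable. For $x\in L$, put $\rho_Q(x)=\rho(Q(\cdot+x))$. Define homeomorphisms of $X$ by
$$U_x(\Gamma,\rho)=(\Gamma,\ Q\mapsto\rho_Q(x)),\qquad T(\Gamma,\rho)=U_{\gamma_1}(\Gamma-\gamma_1,\rho).$$
Thus $U_x$ moves the phases alone, while $T$ moves the origin to the next sample.

Let $\omega_0=(\Lambda,\ Q\mapsto e(Q(0)))$. Then $T^n\omega_0=(\Lambda-\lambda_n,\ Q\mapsto e(Q(\lambda_n)))$. Let $\Omega$ be the closure of this orbit. By continuity, every point of $\Omega$ satisfies
$$\rho_Q(x)=\rho(Q)\,e(\beta x)\qquad\text{whenever }Q(t)=\beta t+c\text{ lies in }\mathcal P.\tag{6}$$

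For $\omega\in X$, set
$$F_{\omega,g}(x)=\sum\nolimits_k\rho_{P_k}(x)\,g_k(x),\qquad x\in L.$$
We call $g$ a *null vector* at $\omega$ if $F_{\omega,g}=0$ on $\Gamma$. This holds exactly when $g(\cdot+\gamma_1)$ is a null vector at $T\omega$. The property is preserved under simultaneous limits of $\omega$ and, locally uniformly, of $g$.

**Lemma 2** *Suppose $\Lambda$ is not stable for the model, and let $\varepsilon>0$. Then there is an ergodic $T$–invariant probability measure $\mu$ on $\Omega$ such that $\mu$–almost every $\omega$ has a nonzero null vector in $\prod_k\mathcal B(S_k^{2\varepsilon})$.*

*Proof. Step 1: one null vector.* We claim that (2) fails for the spectra $S_k^\varepsilon$. Suppose it holds. Take $\varphi\in PW([-\varepsilon,\varepsilon])$ with $\varphi(0)=1$. For $g_k\in PW(S_k)$, apply (2) to $g(t)\varphi(t-x)$. This gives
$$|g(x)|^2\le C^2\sum\nolimits_\lambda|f(\lambda)|^2|\varphi(\lambda-x)|^2 .$$
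Integrating in $x$ gives (3), so $\Lambda$ would be stable.

Hence there are $g^{(i)}\in\prod_k\mathcal B(S_k^\varepsilon)$ with $\|g^{(i)}\|_\infty=1$ whose mixtures tend to zero uniformly on $\Lambda$. Choose $n_i$ so that $|g^{(i)}|\ge1/2$ somewhere in $[\lambda_{n_i},\lambda_{n_i+1}]$. Along a subsequence, $T^{n_i}\omega_0\to\omega=(\Gamma,\rho)$ and, by F1, $g^{(i)}(\cdot+\lambda_{n_i})\to g$. Then $g\ne0$ is a null vector at $\omega$.

*Step 2: many null vectors.* Let $\ell$ be the largest gap. Let $A$ be the set of points of $\Omega$ that have a null vector $y\in\prod_k\mathcal B(S_k^{2\varepsilon})$ with
$$\|y\|_\infty=\max\nolimits_{[0,\ell]}|y|=1 .$$
By F1, $A$ is closed. We claim that $\mathcal N=\{n:T^n\omega\in A\}$ has $D^+(\mathcal N)>0$.

Suppose not. Choose $W$ with all $S_k^{2\varepsilon}\subset[-W,W]$, and choose $0<\eta<1/(2\pi W)$. Let $Z$ be the set of points of $\eta\mathbb Z$ within distance $\eta$ of $\bigcup_{n\in\mathcal N}[\gamma_n,\gamma_{n+1}]$. Then $D^+(Z)=0$. By F4, some nonzero $\varphi\in PW([-\varepsilon,\varepsilon])$ vanishes on $Z$.

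The product $y=\varphi g$ is a nonzero null vector at $\omega$. It has spectra in $S_k^{2\varepsilon}$ and tends to zero at infinity. Normalize it so that $|y|$ has maximum 1, attained at some $t\in[\gamma_n,\gamma_{n+1}]$. Then $n\in\mathcal N$, so $y$ vanishes at a point within $\eta$ of $t$. Bernstein's inequality gives $1\le2\pi W\eta<1$. This proves the claim.

Average point masses along longer and longer stretches of the orbit of $\omega$ on which $\mathcal N$ has density bounded below. A weak limit is an invariant measure, and it gives positive mass to $A$ because $A$ is closed. So does one of its ergodic components $\mu$. By ergodicity, $\bigcup_nT^nA$ has full measure. ∎

### 3.3. Zeros of Mixtures

Now take $\Lambda=\Lambda_*$ and fix $(\Gamma,\rho)\in\Omega$. Every finite pattern of $\Gamma$ occurs in $\Lambda_*$. So $\Gamma$ has uniform density $D$ and inherits the bounds in Lemma 1(b). Fix $h,h'\in L$ with irrational ratio, and put
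$$H=\mathbb Zh+\mathbb Zh',\qquad H_n=\{ih+i'h':0\le i,i'\le n\}.$$

We measure a set $Z\subset L$ by the share it occupies in the translates $\Gamma+u$:
$$\nu(Z)=\lim_{n}\frac1{|H_n|}\sum_{u\in H_n}\ \lim_R\frac{\#\{\gamma\in\Gamma\cap[-R,R]:\gamma+u\in Z\}}{\#(\Gamma\cap[-R,R])}.\tag{7}$$
Both limits are taken along a fixed free ultrafilter on $\mathbb N$. Then $\nu$ is a finitely additive probability measure on all subsets of $L$. It is invariant under $H$, since $|H_n\triangle(H_n+u)|/|H_n|\to0$ for $u\in H$.

The next lemma has no restriction on bandwidth.

**Lemma 3** *Let $Q_1,\dots,Q_K\in\mathcal P$ satisfy $\deg(Q_k-Q_l)\ge2$ for $k\ne l$, where $K\ge1$. Let $g_1,\dots,g_K$ be nonzero bounded bandlimited functions. Then the zero set $Z\subset L$ of $\sum_k\rho_{Q_k}g_k$ has $\nu(Z)=0$.*

*Proof.* We use induction on $\delta=\max_{k\neq l}\deg(Q_k-Q_l)$, with the convention that $\delta=1$ when $K=1$.

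Let $K=1$. By F2, $Z$ has $O(R)$ points in $[-R,R]$. The set $H_n$ consists of $(n+1)^2$ distinct numbers in an interval of length $O(n)$. Since $\Gamma$ is separated, each point of $Z$ lies in $\Gamma+u$ for only $O(n)$ values $u\in H_n$. The average over $H_n$ in (7) is therefore $O(1/n)$, and $\nu(Z)=0$.

Let $K\ge2$, and suppose $\nu(Z)>0$. Take more than $K/\nu(Z)$ translates of $Z$ by distinct elements of $H$. Their measures sum to more than $K$, so some $K$ of them meet in a set of positive measure. That is, there are $u_1<\dots<u_K$ in $H$ such that $Z'=\bigcap_j(Z-u_j)$ has $\nu(Z')>0$.

For $x\in Z'$, every row of the matrix $[\rho_{Q_k}(x+u_j)\,g_k(x+u_j)]_{j,k}$ sums to zero. Expanding its determinant gives
$$\sum\nolimits_\sigma\operatorname{sgn}(\sigma)\,\rho_{Q_\sigma}(x)\,g_\sigma(x)=0,\qquad x\in Z',\tag{8}$$
where $\sigma$ runs over the permutations of $1,\dots,K$ and
$$Q_\sigma=\sum\nolimits_kQ_k(\cdot+u_{\sigma(k)}),\qquad g_\sigma=\prod\nolimits_kg_k(\cdot+u_{\sigma(k)}).$$

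Replacing every $Q_k$ by $Q_k-Q_1$ does not change the differences $Q_\sigma-Q_{\sigma'}$. These differences therefore have degree at most $\delta-1$. Use (6) to merge the terms of (8) whose phases differ by an affine function, and discard merged terms whose coefficient function is zero. If any term survives, (8) contradicts the induction hypothesis.

We show that the term containing the identity permutation survives. Write $Q\succ0$ if $Q$ is nonconstant and has a positive leading coefficient. Label the phases so that $Q_l-Q_k\succ0$ for $k<l$. For $G=Q_l-Q_k$ and $u<u'$, we have
$$G(\cdot+u')-G(\cdot+u)\succ0,$$
because $\deg G\ge2$. Exchanging an inverted pair of $\sigma$ adds a polynomial of this form to $Q_\sigma$. Sorting $\sigma$ thus shows that $Q_{\rm id}-Q_\sigma\succ0$ for every $\sigma\ne{\rm id}$.

In particular, if $Q_{\rm id}-Q_\sigma$ is affine and $\sigma\neq{\rm id}$, its slope $\beta_\sigma$ is positive. The merged coefficient of $\rho_{Q_{\rm id}}$ is
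$$g_{\rm id}(t)+\sum\nolimits_\sigma c_\sigma\,e(-\beta_\sigma t)\,g_\sigma(t),$$
where the sum runs over these $\sigma$ and the $c_\sigma$ are constants. By F3, every $g_\sigma$ has the same top frequency $\sum_k\operatorname{top}g_k$. Each term of the sum has a strictly smaller top frequency than $g_{\rm id}$, so the coefficient is nonzero. ∎

### 3.4. Universal Sampling of Mixtures

**Theorem 1 (Universal Sampling)** *Let $\Lambda_*$ be the set defined by (4), scaled to have density $D$. Then $\Lambda_*$ is stable for every model of total bandwidth $B<D$.*

*Proof.* Suppose it is not stable for some such model. Choose $\varepsilon>0$ with $B'=\sum_k|S_k^{2\varepsilon}|<D$, and take $\mu$ from Lemma 2.

*Step 1: the phases can be moved without moving the samples.* Consider the functions $\phi(\Gamma)\rho(Q)$, where $Q\in\mathcal P$ and $\phi$ depends on finitely many gaps. By the Stone–Weierstrass theorem, their span is dense in $C(X)$. Composition with $U_u$ replaces $Q$ by $Q(\cdot+u)$.

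If $Q$ is constant, this leaves the function unchanged. If $Q$ is nonconstant, (5) shows that the ergodic averages of the function tend to zero uniformly on the orbit of $\omega_0$, and hence on $\Omega$. Its $\mu$–integral is then zero, and the same holds for $Q(\cdot+u)$. Therefore
$$\mu\text{ is invariant under }U_u\text{ for every }u\in L.\tag{9}$$

*Step 2: spaces of null vectors.* Each $S_k^{2\varepsilon}$ is a finite union of disjoint compact intervals. List these intervals, for all $k$ together, as $I_1,\dots,I_M$. Their lengths sum to $B'$. Smooth frequency cutoffs split each $g_k$ into its bands, so we regard $g$ as a vector of $M$ entire functions in $\prod_i\mathcal B(I_i)$. The number $F_{\omega,g}(x)$ is a linear function of $g(x)\in\mathbb C^M$.

By Lemma 1(b), we can choose $h,h'$ with irrational ratio so that, for every $(\Gamma,\rho)\in\Omega$,
$$\Gamma^*=\bigcap\nolimits_{v\in H_M}(\Gamma+v)\quad\text{satisfies}\quad D^-(\Gamma^*)>B'.\tag{10}$$

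For $u\in H$, let $E_u(\omega)$ be the set of $g\in\prod_i\mathcal B(I_i)$ with $F_{\omega,g}=0$ on $\Gamma+u$. Let $Y_n(\omega,u)$ be the span of $\bigcup_{v\in H_n}E_{u+v}(\omega)$ over the field of meromorphic functions on $\mathbb C$. Put $d_n(\omega)=\dim Y_n(\omega,0)$.

The map $g\mapsto g(\cdot+u)$ carries $E_{u+v}(\omega)$ onto $E_v(U_u\omega)$ and preserves rank. Hence
$$\dim Y_n(\omega,u)=d_n(U_u\omega).\tag{11}$$
In the same way, $d_n(T\omega)=d_n(\omega)$.

The function $d_n$ is Borel. Indeed, $d_n(\omega)\ge r$ exactly when, for some integer $m\geq1$, there are $r$ vectors in $\bigcup_{v\in H_n}E_v(\omega)$ of norm at most 1 having an $r\times r$ minor of modulus at least $1/m$ somewhere in $[-m,m]$. For fixed $m$, this condition is closed by F1.

*Step 3: the spans stabilize.* By ergodicity, each $d_n$ is almost everywhere constant. These constants satisfy $1\le d_0\le\dots\le d_M\le M$, so $d_n=d_{n+1}=r$ for some $n<M$. By (9) and (11), we can fix $\omega=(\Gamma,\rho)\in\Omega$ and a nonzero $g\in E_0(\omega)$ such that
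$$\dim Y_n(\omega,u)=\dim Y_{n+1}(\omega,u)=r\qquad\text{for all }u\in H.$$
The spaces $Y_n(\omega,u)$, $Y_n(\omega,u+h)$ and $Y_n(\omega,u+h')$ lie in $Y_{n+1}(\omega,u)$ and have its dimension. They are therefore equal. So $Y_n(\omega,u)$ does not depend on $u\in H$, and it always contains $g$.

*Step 4: the zeros spread to every translate.* Fix $u\in H$. Choose a basis $y_1,\dots,y_r$ of $Y_n(\omega,u)$ from $\bigcup_{v\in H_n}E_{u+v}(\omega)$. Every $F_{\omega,y_j}$ vanishes on $\Gamma^*+u$.

Let $C_u$ be a nonzero $r\times r$ minor of $[y_1\cdots y_r]$. Each term of this minor takes one factor from each of $r$ fixed bands. By F3, its spectrum lies in the sum of these $r$ intervals, which is a *single* interval of length at most $B'$.

By Cramer's rule, $C_u\,g=\sum_jc_jy_j$ with entire functions $c_j$. Consequently:

**Annihilation Identity**
$$\boxed{C_u(x)\,F_{\omega,g}(x)=0\qquad\text{for all }x\in\Gamma^*+u.}\tag{12}$$

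By F2, the real zeros of $C_u$ have density at most $B'$. So, for the zero set $Z$ of $F_{\omega,g}$, the inner limit in (7) is at least $(D^-(\Gamma^*)-B')/D$. This bound is positive by (10) and does not depend on $u$. Hence $\nu(Z)>0$. This contradicts Lemma 3, applied to the nonzero components $g_k$ and their phases $P_k$. ∎

Since $\Lambda_*$ does not depend on the model, it also applies when the model is unknown.

**Corollary 1 (Unknown Domains)** *Let $\mathcal C_B$ be the class of all mixtures, over all models of total bandwidth at most $B$.*

*(a) If $2B<D$, the samples on $\Lambda_*$ determine each $f\in\mathcal C_B$ within this class, together with its nonzero components $e(P_k)g_k$.*

*(b) If $2B>D$, no separated set with $D^+\le D$ determines all signals in $\mathcal C_B$.*

*Proof.* (a) Subtract two mixtures with equal samples, and merge terms whose phases differ by an affine function. Each merged term contains at most one component of each mixture. The difference belongs to a model of total bandwidth at most $2B$. By Theorem 1, every merged term is zero.

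(b) By F4, some nonzero function in $PW([-B,B])$ vanishes on the set. It is the difference of two signals with spectra in $[0,B]$ and $[-B,0]$. ∎

### 3.5. Uniform Sampling of Mixtures

A uniform grid cannot be universal, since $e(t^2/\Delta^2)g(t)-g(t)$ vanishes on $\Delta\mathbb Z$. It does reach the same rate for single bands when such resonances are excluded.

**Theorem 2 (Shannon's Theorem for Several Domains)** *Let $d\ge2$. Suppose that each $S_k$ is an interval and each $P_k$ has degree at most $d$, with coefficient $\alpha_k$ of $t^d$. If $\Delta^d(\alpha_k-\alpha_l)$ is irrational for all $k\ne l$, and $B<1/\Delta$, then $\Delta\mathbb Z$ is stable for the model.*

For given distinct $\alpha_k$, the irrationality condition excludes only countably many steps $\Delta$.

*Proof.* Rescale so that $\Delta=1$. Then $\Gamma=L=\mathbb Z$, and a point of $X$ is just a homomorphism $\rho$. Suppose $\mathbb Z$ is not stable. Choose $\varepsilon$ so that the intervals $S_k^{2\varepsilon}$ have total length $B'<1$, and take $\mu$ from Lemma 2.

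The coefficients of the $P_k$, together with 1, span a finite–dimensional vector space over $\mathbb Q$. It contains all coefficients of the polynomials in $\mathcal P$. Let $\chi$ be a $\mathbb Q$–linear map from this space to $\mathbb R$ with kernel $\mathbb Q$. For $Q\in\mathcal P$, let $q$ be its coefficient of $t^{d-1}$, and put $\psi(Q)=e(\chi(q))$. Then $\psi$ is a homomorphism, and
$$\psi(P_k(\cdot+x))=c_k\,e(\theta_kx),\qquad\theta_k=d\,\chi(\alpha_k),\quad|c_k|=1 .$$
The $\theta_k$ are distinct by hypothesis. Multiplying $\chi$ by a small positive number, we may assume that $B'+K^2\max_k|\theta_k|<1$.

If $q$ is rational, then $\psi(Q)=1$. If $q$ is irrational, Weyl's theorem [19] shows that averages of $e(Q(n))$ over long intervals tend to zero, uniformly in their position. In that case $\int\rho(Q)\,d\mu=0$. Comparing Fourier coefficients shows that $\mu$ is invariant under $\rho\mapsto\psi\rho$.

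Let $b_k(\rho)$ be the supremum of $\operatorname{top}g_k$ over all null vectors $g\in\prod_k\mathcal B(S_k^{2\varepsilon})$ at $\rho$. This function is $T$–invariant. It is also Borel. Indeed, $b_k(\rho)>b$ exactly when some null vector of norm at most 1 has $|\int g_k\overline\kappa|\ge1/m$, for some $m$ and some $\kappa$ in a fixed countable dense family of Schwartz functions with spectrum in $(b,\infty)$. Each such condition is closed by F1.

So each $b_k$ is almost everywhere constant, and at least one is finite. Components with $b_k=-\infty$ vanish in every null vector, and we omit them. Label the others $1,\dots,r$ so that $\theta_1<\dots<\theta_r$.

Fix $\rho$ such that $\psi\rho,\dots,\psi^r\rho$ all have these constant values. Given $\eta>0$, choose a null vector $g^{(j)}$ at $\psi^j\rho$ with $\operatorname{top}g^{(j)}_j>b_j-\eta$. Form
$$C(t)=\det\big[c_k^{\,j}\,e(j\theta_kt)\,g^{(j)}_k(t)\big]_{j,k=1}^r .$$
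At each integer $n$, the matrix annihilates the vector $(\rho_{P_k}(n))_k$, so $C(n)=0$. The spectrum of $C$ lies in an interval of length at most $B'+K^2\max_k|\theta_k|<1$. By F2, $C\equiv0$.

On the other hand, by F3 the diagonal term of $C$ has top frequency greater than $\sum_kb_k+\sum_kk\theta_k-r\eta$. The term of any other permutation $\sigma$ has top frequency at most $\sum_kb_k+\sum_k\sigma(k)\theta_k$. By the rearrangement inequality, $\sum_k\sigma(k)\theta_k<\sum_kk\theta_k$. For small $\eta$ the diagonal term cannot cancel, so $C\not\equiv0$. This is a contradiction. ∎

**Remark (Relation to Earlier Results)** With $K=1$ and $P_1=0$, Theorem 1 gives a universal set in the sense of [6, 7]. With $K=1$ and a quadratic phase, Theorem 2 gives the oversampled form of the SAFT Shannon theorem in [2]. Corollary 1 has the same threshold as [9], so unknown phases cost no more in rate than unknown bands. A finite stream of Dirac impulses in a real SAFT domain with $b\neq0$ corresponds to a finite set $S_k$, of measure zero. Any finite sum of such FRI signals, each in its own unknown domain, is therefore determined by its samples on the whole of $\Lambda_*$, for every $D>0$.

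## 4. CONCLUSION

For finite mixtures with real polynomial phases and compact spectra, the critical sampling rate is the sum of the bandwidths. One explicit set with two gap lengths is stable for every such model of total bandwidth below its density, and it identifies unknown mixtures below half its density. Uniform samples reach the same critical rate for single bands under an irrationality condition.

The stability constants come from compactness, depend on the model and are not estimated here. The result for unknown models gives uniqueness but no algorithm. We have not treated the critical case $B=D$, or complex SAFT parameters such as those of the Laplace and Bargmann Transforms.
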